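# Sharp C-Index Thresholds for Power Flow Solvability under Changes of Load and Generation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $C$-index of Wang, Cui and Wang is computed from one snapshot of a distribution system, and $C>1$ guarantees a nonsingular power flow Jacobian at that snapshot. This paper determines exactly what a given value of $C$ guarantees after the injections change, in the per-phase model with a fixed source and constant-power buses. Let each injection be multiplied independently by a factor from a compact path-connected set $K\ni1$. We give an explicit threshold $\Gamma(K)$ above which the operating point survives in every network, and we show that no smaller threshold is valid. For arbitrary tripping and curtailment the threshold is 2. The counterexamples for general $K$ are meshed and have widely spread impedance magnitudes, but they contain only lagging loads and lines of nearly equal $r/x$ ratio. We also give the best possible lower bound on the worst critical loading factor in terms of the $C$-index and the $L$-index. Three-bus feeders attain it in the limit. Finally, the index falls under proportional load growth whenever $C>2.132\ldots$, and this constant is sharp for meshed networks.

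## I. Introduction

An operator who monitors a voltage stability index already knows that the present operating point exists. The useful question is whether it will still exist when loads grow, a cloud passes, or distributed generators (DGs) trip. This paper answers that question for the $C$-index, and constructs networks showing that the answer cannot be improved.

Reference [1] introduces the $C$-index as a rigorous counterpart of the $L$-index [2] and proves that the Jacobian is nonsingular wherever $C>1$. Its experiments hold DG outputs fixed, and it leaves open the comparison with the worst critical loading factor, for which DG outputs may also fall. It also argues from a linearized model that the index decreases as all line impedances grow. Reference [3] shows that the region $C>1$ is connected and uses it in optimal power flow. The recent study [4] shows that $C>1$ makes every subtree of a radial feeder regular. Fixed-point certificates of solvability are developed in [5]–[8]. Among these, [6] works around a known solution, [7] gives a factor-three tightness result for solutions in a prescribed ball, and [8] uses invariant polydiscs and complex analysis to dominate the earlier explicit conditions. To our knowledge, none of these works determines the largest set of changes that an index value can certify.

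This paper makes three contributions.

1. For every compact path-connected set of multipliers containing 1, it finds the exact threshold on $C$ (Theorem 1). The lower bound rests on a realization lemma: resistive-inductive networks can imitate any one-way coupling between loads.
2. It gives the sharp lower bound on the worst critical loading factor in terms of $C$ and $L$ (Theorem 2).
3. It finds the exact values of $C$ that guarantee a decreasing index and a positive response to the source voltage (Theorem 3). They are $2.132\ldots$ and $3$ in general. Both are $1$ on radial feeders with only series resistive-inductive lines and constant-power buses.

Section II gives the model and the thresholds. Section III contains the proofs, and Section IV works out examples. Section V discusses the scope of the results, and Section VI concludes.

## II. Distribution System Model and Proposed Thresholds

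We use the per-phase model of [1]. One slack bus feeds $n$ PQ buses, each a load or a constant-power DG, through a radial or meshed network. With currents directed out of the network,

$$V=E-ZI,\qquad S_i=V_iI_i^*. \tag{1}$$

The fixed vector $E$ accounts for the slack bus and for any DG with a fixed current phasor. Tie buses, which draw no current, are eliminated. We consider only solutions with nonzero voltages.

A *snapshot* is a solution of (1). Define its *coupling matrix* $B$ and two row sums by

$$B_{hi}=\frac{Z_{hi}I_i}{V_h},\qquad k_h=\sum_i|B_{hi}|,\qquad \ell_h=\sum_iB_{hi}=\frac{E_h}{V_h}-1. \tag{2}$$

The index of bus $h$ is $C_h=1/k_h$, and $C=\min_hC_h=1/\|B\|_\infty$. The $L$-index is $L=\max_h|\ell_h|\le1/C$. We assume $C>1$ throughout.

Now replace each $S_i$ by $\mu_iS_i$, and write the new voltages and currents as $x_iV_i$ and $y_iI_i$. Then (1) becomes

$$x=\mathbf 1+B(\mathbf 1-y),\qquad y_i=(\mu_i/x_i)^*. \tag{3}$$

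Eliminating $x$ gives an equation $y=T_\mu(y)$. A solution is *regular* if the real derivative of $T_\mu$ there does not have the eigenvalue 1. This is equivalent to nonsingularity of the power flow Jacobian, because we have only rescaled the unknowns, conjugated the equations and divided them by nonzero factors.

Let $K\subset\mathbb C$ be compact and path-connected, with $1\in K$. A snapshot is *$K$-secure* if it extends to a continuous family of regular solutions indexed by all $\mu\in K^n$. For example, $K=[0,1]$ allows any loads and DGs to be curtailed or tripped. The proposed threshold is

$$\Gamma(K)=\inf_{0<r<1}\frac{f(r)}r,\qquad f(r)=\max_{\mu\in K,\ |x-1|\le r}\Big|1-\frac{\mu}{x}\Big|. \tag{4}$$

Section IV evaluates it for common sets. In particular, $\Gamma(\{1\})=1$ recovers the condition of [1], and $\Gamma([0,1])=2$.

The *worst critical loading factor* $\lambda_w$ is the supremum of those $\lambda$ for which the no-load solution $y=0$ extends to a continuous family of regular solutions on $[0,\lambda]^n$. The proposed estimate is

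$$\Lambda=\sup_{s>0}\ \min_h\Big\{s(1+\operatorname{Re}\ell_h)-\frac{s^2}{2}(k_h+\operatorname{Re}\ell_h)\Big\}. \tag{5}$$

If only the two system-wide indices are known, we use

$$\Lambda_0(C,L)=\frac{(1+a)^2}{2(1/C+a)}, \tag{6}$$

where $a$ is the point of $[-L,L]$ nearest to $1-2/C$.

## III. Main Results in Distribution Systems with DGs

### A. Invariant Discs and Network Realization

The guarantees use the following form of the Earle–Hamilton theorem [9]. A similar argument is applied to power flow in [8].

**Lemma 1.** Let $D\subset\mathbb C$ be an open disc. Suppose that $T_\mu$ is defined on $\overline D^{\,n}$ and maps it into $D^n$. Then (3) has exactly one solution with $y\in\overline D^{\,n}$. It is regular, and it varies continuously with $\mu$ and $D$ as long as the hypothesis holds.

*Proof.* Brouwer's theorem gives a fixed point, which lies in $D^n$. By a Möbius map in each coordinate, send $D^n$ to the unit polydisc and the fixed point to 0. Then $T_\mu$ becomes an antiholomorphic map $G$ with $G(0)=0$. By compactness, $\|G(v)\|_\infty\le\kappa$ for some $\kappa<1$ and all $v$.

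For $\|v\|_\infty=1$, apply the Schwarz lemma to $\zeta\mapsto G_h(\zeta v)^*$. It follows that $\|G(v)\|_\infty\le\kappa\|v\|_\infty$ throughout the polydisc. So the fixed point is unique, and the derivative there has spectral radius at most $\kappa$. Continuity follows from uniqueness and the implicit function theorem. ∎

We also use an observation from [3, Thm. 2]: scaling all currents down preserves a lower bound on the index. If $c\ge1$, $u\in\mathbb C^n$ and $c\|u\|_1<|E_h-\mathbf 1^Tu|$, then for $0\le s\le1$,

$$|E_h-s\mathbf 1^Tu|>c\|u\|_1-(1-s)\|u\|_1\ge c\|su\|_1. \tag{7}$$

The lower bounds need physical networks with a prescribed coupling matrix. Fix any angle $0<\theta<\pi/2$ and any tolerance $0<\gamma<\min\{\theta,\pi/2-\theta\}$. Call a snapshot *nearly uniform* if the system consists only of a slack bus, series lines, tie buses and loads, and the angle of every line impedance and every load power is within $\gamma$ of $\theta$.

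It is classical that passive networks with one kind of reactive element can have voltage gain above one [10]. Reference [11] characterizes network responses when both kinds are available. The next lemma works within an arbitrarily narrow range of angles and controls the index at every bus.

**Lemma 2.** Let $c>1$, and let $B\in\mathbb C^{n\times n}$ be lower triangular, with nonnegative real diagonal and $\|B\|_\infty<1/c$. Then $B$ is a limit of coupling matrices of nearly uniform snapshots with $n$ loads. In these snapshots the index exceeds $c$ at every bus, even if it is also evaluated at the tie buses.

*Proof.* After a small perturbation we may assume $B_{hh}>0$ for all $h$. Let the slack voltage be 1. Assign to each bus $q$, including the tie buses, its *drop vector* $u=(Z_{qi}I_i)_{i=1}^n$. The slack bus has drop vector 0. The voltage of bus $q$ is $1-\mathbf 1^Tu$, and its index exceeds $c$ exactly when $u$ lies in the open set

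$$\Omega=\{u:\ c\|u\|_1<|1-\mathbf 1^Tu|\}.$$

Put $\hat V_h=1/(1+\sum_iB_{hi})$ and $u^h=(\hat V_hB_{hi})_{i=1}^n$. Then $1-\mathbf 1^Tu^h=\hat V_h$, so $u^h\in\Omega$, and loads with these drop vectors have coupling matrix $B$. We first build these vectors as if later buses did not affect earlier ones. Step 4 removes this idealization.

*Step 1: voltage dividers give all linear combinations.* Call $t$ *elementary* if $t$ and $1-t$ are nonzero and have arguments in $(-\gamma,\gamma)$. Given buses with drop vectors $u$ and $u'$, join a new tie bus to them by the impedances $te^{j\theta}$ and $(1-t)e^{j\theta}$. Its ideal drop vector is $(1-t)u+tu'$.

Let $\mathcal T$ be the set of $t$ for which a finite sequence of such steps produces $(1-t)u+tu'$ from arbitrary $u,u'$. This set contains 0 and is closed under products and under $t\mapsto1-t$. For some $\beta>0$, every $t$ with $\log t\in[-2,-1]+j[-\beta,\beta]$ is elementary. Products of $m\ge\pi/\beta$ such numbers fill the annulus $e^{-2m}\le|t|\le e^{-m}$. Thus $\mathcal T$ contains a disc around 0, and therefore a disc around 1. Taking powers gives $\mathcal T=\mathbb C$. Since the zero vector is available, every linear combination of existing vectors can be produced.

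*Step 2: the construction can stay in $\Omega$.* Let $u\in\Omega$ be such a combination, and fix a sequence of steps that produces it. Use dividers to the slack bus to make copies of the existing vectors scaled by $1/N$. Running the fixed sequence on the copies produces $u/N$.

Next, a fixed sequence for $t=2$ produces $(m+1)u/N$ from $(m-1)u/N$ and $mu/N$. Repeat it until $u$ is reached. Every new vector is within $O(1/N)$ of the segment $[0,u]$, which lies in $\Omega$ by (7). For large $N$, all new vectors therefore lie in $\Omega$.

*Step 3: the loads.* Suppose that loads $1,\dots,h-1$ are in place. Their vectors span the first $h-1$ coordinates. Let $p^h$ be $u^h$ with its $h$th entry set to zero. Then $p^h\in\Omega$, because $\|p^h\|_1\le\|u^h\|_1$ and $1-\mathbf 1^Tp^h=\hat V_h(1+B_{hh})$.

Produce a bus with vector $p^h$ by Step 2. Attach load $h$ to it through the impedance $e^{j\theta}$, and let the load draw the current $e^{-j\theta}\hat V_hB_{hh}$. The ideal drop vector of the load is then $u^h$.

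*Step 4: separation of scales.* Number all non-slack buses $q=1,2,\dots$ in order of creation. Multiply the admittances of the lines created with bus $q$, and its load current if it has one, by $\varepsilon^q$. The $i$th entries of the drop vectors solve Kirchhoff's current equations with only the $i$th load current present. Divide the equation at bus $q$ by $\varepsilon^q$. Lines to later buses then have coefficients $O(\varepsilon)$.

At $\varepsilon=0$ this linear system is triangular and nonsingular, and the ideal vectors solve it. Hence the true drop vectors converge to the ideal ones as $\varepsilon\to0$, and they eventually lie in $\Omega$. The angle of $S_h=V_hI_h^*$ tends to that of $|\hat V_h|^2B_{hh}e^{j\theta}$, which is $\theta$. ∎

### B. Application to Power Flow Solvability

**Theorem 1.** Let $K\ni1$ be compact and path-connected.

(a) Every snapshot with $C>\Gamma(K)$ is $K$-secure.

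(b) Let $1<c<\Gamma(K)$ and $\delta>0$. There is a nearly uniform snapshot with $C>c$ that is not $K$-secure. Continuation along some path in $K^n$ runs into a singular Jacobian, and at the end of that path (3) has no solution with $\min_h|x_h|\ge\delta$.

*Proof.* (a) Choose $r\in(0,1)$ with $f(r)<Cr$, and let $D$ have center 1 and radius $Cr$. If $y\in\overline D^{\,n}$, then $|x_h-1|\le r$ by (3). Hence $|T_\mu(y)_h-1|\le f(r)<Cr$ for all $\mu\in K^n$. Lemma 1 gives a continuous regular family. By uniqueness, it equals $y=\mathbf 1$ at $\mu=\mathbf 1$.

(b) We build a chain in which each bus passes the largest possible disturbance to the next. Choose $k$ with $1/\Gamma(K)<k<1/c$. Put $r_1=0$, and put $r_{h+1}=kf(r_h)$ as long as $r_h<1$. Since $\Gamma(K)>1$, we have $K\ne\{1\}$ and so $r_2>0$. Also $r_{h+1}\ge k\Gamma(K)r_h$. Thus there is a first $n$ with $r_n\ge1$.

For $h<n$, let $(\hat\mu_h,\hat x_h)$ attain the maximum defining $f(r_h)$. In particular $\hat x_1=1$. Put $\hat\mu_n=1$ and $\hat x_n=0$. Fix $0<\eta<1/c-k$ and define

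$$B_{h+1,h}=\frac{\hat x_{h+1}-1}{1-(\hat\mu_h/\hat x_h)^*}\quad(h<n),\qquad B_{nn}=\eta,$$

with all other entries zero. Then $|B_{h+1,h}|\le r_{h+1}/f(r_h)=k$, so $\|B\|_\infty<1/c$.

At $\mu=\hat\mu$, forward substitution in (3) gives $x_h=\hat x_h$ for $h<n$. The last equation is then $x_n+\eta/x_n^*=\eta$. Its left side has modulus $|x_n|+\eta/|x_n|\ge2\sqrt\eta>\eta$, so there is no solution.

Now let $\mu$ range over $M=K^{n-1}\times\{1\}$. By induction, every solution has $|x_h-1|\le r_h<1$ for $h<n$. The last equation then gives $\eta/|x_n|\le1+\eta+r_n$. After decreasing $\delta$, we may therefore assume that all these solutions satisfy $\min_h|x_h|>\delta$.

Every matrix $B'$ close enough to $B$ has two properties:

- At $\hat\mu$ there is no solution with $\min_h|x_h|\ge\delta$.
- For $\mu\in M$ there is no solution with $\min_h|x_h|=\delta$.

Indeed, solutions with $\min_h|x_h|\ge\delta$ are uniformly bounded by (3). Violations along a sequence $B'\to B$ would have a limit point, and this would be a violation for $B$.

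By Lemma 2, one such $B'$ belongs to a nearly uniform snapshot with $C>c$. Take a path in $M$ from $\mathbf 1$ to $\hat\mu$. By the second property, a continuous branch that starts at the snapshot stays in the compact set of solutions with $\min_h|x_h|\ge\delta$. By the first, it cannot reach $\hat\mu$. So the snapshot is not $K$-secure. The maximal regular branch has a limit point in that compact set. This point is singular, since otherwise the implicit function theorem would extend the branch. ∎

For real nonnegative multipliers, a different choice of disc also makes use of the voltage information in $\ell_h$.

**Theorem 2.** Every snapshot with $C>1$ satisfies

$$\lambda_w\ge\Lambda\ge\Lambda_0(C,L).$$

For $1\le\lambda<\Lambda$, the family of solutions on $[0,\lambda]^n$ contains the snapshot.

Conversely, let $C>1$ and $0\le L\le1/C$. There are three-bus radial feeders with $\lambda_w\le\Lambda_0(C,L)$ whose $C$-indices tend to $C$ and whose $L$-indices tend to a limit at most $L$.

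*Proof.* Let $0<\lambda<\Lambda$, and choose $s$ so that every term in (5) exceeds $\lambda$. Let $D_0$ be the closed disc with diameter $[0,s]$. For $y_i\in D_0$ we have $\operatorname{Re}(B_{hi}y_i)\le\frac s2(\operatorname{Re}B_{hi}+|B_{hi}|)$. Therefore

$$\operatorname{Re}x_h\ge1+\operatorname{Re}\ell_h-\frac s2(k_h+\operatorname{Re}\ell_h)>\frac\lambda s .$$

The inequality $\operatorname{Re}x_h>\lambda/s$ persists on $\overline D^{\,n}$ for a slightly larger open disc $D\supset D_0$. For $0\le\mu_h\le\lambda$, the map $x\mapsto\mu_h/x^*$ sends this half-plane into $D_0$. Lemma 1 now gives a continuous regular family on $[0,\lambda]^n$, with $y=0$ at $\mu=0$. Hence $\lambda_w\ge\Lambda$.

If $s<1$, then $\operatorname{Re}\ell_h\le k_h<1$ bounds each term of (5) by $s+s(1-s)k_h<1$. So $\lambda\ge1$ forces $s\ge1$. Then $1\in D_0$, and uniqueness places the snapshot in the family.

For the second inequality, write $k=1/C$ and $\varphi(s,t)=s(1+t)-s^2(k+t)/2$. Each term of (5) is at least $\min_{|t|\le L}\varphi(s,t)$. The number $a$ in (6) satisfies $k+a>0$, so we may take $s=(1+a)/(k+a)$. Then $\varphi(s,\cdot)$ is affine, and its slope $s(1-s/2)$ has the sign of $a-(1-2k)$. A negative slope means $a=L$, and a positive slope means $a=-L$. In every case the minimum is $\varphi(s,a)=\Lambda_0(C,L)$.

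For the converse, put $b=(k+a)/2$ and $g=(k-a)/2\ge0$. Choose the voltage base so that the slack voltage is $1+a$. Join bus 1 to the slack bus by an impedance $z$, and join bus 2 to bus 1 by $\varepsilon z$. Let bus 1 be a load with $I_1=b/z$, and bus 2 a DG with $I_2=-g/z$ (a tie bus if $g=0$). Then

$$V_1=1,\qquad V_2=1+\varepsilon g,\qquad C_1=\frac1k,\qquad C_2=\frac{1+\varepsilon g}{k+\varepsilon g}.$$

As $\varepsilon\to0$, the two system-wide indices tend to $C$ and $|a|\le L$. At $\mu=(\lambda,0)$, equation (3) gives $x_1+\lambda b/x_1^*=1+a$. This requires $2\sqrt{\lambda b}\le1+a$, that is, $\lambda\le\Lambda_0(C,L)$. ∎

The bound tends to $C/2$ as $L\to0$. If nothing is known about $L$, setting $L=1/C$ gives the exact guarantee of the $C$-index alone:

$$\lambda_w\ge\begin{cases}2(C-1)/C,&1<C\le3,\\[2pt] (C+1)^2/(4C),&C\ge3.\end{cases} \tag{8}$$

*Remark 1.* The published certificates are easiest to compare with these results in the limit $L\to0$. There, [6, Thm. 1] covers all of $[0,1]^n$ for $C>3+2\sqrt2$, and [6, Cor. 1] does so for $C>4$. Neither certifies a loading factor above $(C+1)^2/(4C)$, which for large $C$ is about half of $C/2$.

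In the same limit, put $\xi_h=\sum_i|B_{hi}|\mu_i$ and $\eta_h=\sum_iB_{hi}\mu_i$. The stronger condition [8, Thm. 3.1] requires

$$\max_h\{2(\xi_h+\operatorname{Re}\eta_h)-\xi_h^2-|\eta_h|^2\}+2\max_h\xi_h\,\max_h|\eta_h|<1.$$

Connect two copies of the three-bus feeder, with $a=0$ and $\varepsilon\to0$, to one slack bus, and trip one DG. The left side is $2k+k^2/2$, so the condition needs $C>1+\sqrt6/2\approx2.22$. Thus it does not reach the sharp threshold 2 either. These certificates use more data than the index, however, and on other snapshots they can certify changes that Theorem 1 does not.

The threshold 2 is needed only because the injections can be curtailed independently. For a common factor, $C>1$ is enough.

**Proposition 1.** If $C>1$, the snapshot extends to a continuous branch of regular solutions along $\mu=\lambda\mathbf 1$, $0\le\lambda\le1$.

*Proof.* For $0<\lambda<1$, let $D$ have center 1 and radius $R=\sqrt{1-\lambda}$. If $y\in\overline D^{\,n}$, then $|x_h-1|\le R/C<R$. The identity

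$$|x-\lambda|^2-R^2|x|^2=\lambda\big(|x-1|^2-R^2\big)$$

gives $|1-\lambda/x_h^*|<R$, so Lemma 1 applies. As $\lambda\to1$ we have $R\to0$, and so $y\to\mathbf 1$. As $\lambda\to0$ we have $y\to0$, since $|x_h|\ge1-1/C$. Both endpoints are regular, because the derivative of $T_\mu$ has norm $1/C$ at one and 0 at the other. ∎

### C. Influence of Loading and Source Voltage

Multiplying $Z$ by $\lambda$, with $E$ fixed, has the same effect on the voltages and indices as taking $\mu=\lambda\mathbf 1$. Reference [1, Sec. III-C] concludes that this lowers the index, under the assumption that voltages fall as load grows. Without that assumption, the answer depends on the value of $C$. Put

$$C_\star=\tfrac12\Big(1+\sqrt{5+4\sqrt2}\Big)=2.132\ldots$$

**Theorem 3.** Take derivatives at the snapshot, and let $V_0>0$ be the slack voltage.

(a) If $C>C_\star$, then $dC_h/d\lambda<0$ at every PQ bus. If $C>3$ and there are no constant-current DGs, then $d|V_h|/dV_0>0$ at every PQ bus.

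(b) Both constants are sharp. For every $c<C_\star$, some nearly uniform snapshot has $C>c$ and $dC/d\lambda>0$. For every $c<3$, some nearly uniform snapshot has $C>c$ and $d|V_h|/dV_0<0$ at a load.

(c) Let the network be radial, with nonnegative line resistances and reactances and with no shunts, transformers or constant-current DGs. Then $C>1$ implies both conclusions of (a), for arbitrary PQ injections.

*Proof.* Let $w=dx/d\lambda$. Differentiating (3) and $k_h(\lambda)=\lambda\sum_i|B_{hi}|/(|x_h||x_i|)$ gives

$$w=B(w^*-\mathbf 1),\qquad \frac{dk_h}{d\lambda}=\sum_i|B_{hi}|\operatorname{Re}(1-w_i-w_h). \tag{9}$$

Multiplying $E$, $V$ and $I$ by $t>0$ multiplies $S$ by $t^2$. So, when $E$ is proportional to $V_0$,

$$\sigma_h:=\frac{V_0}{V_h}\frac{dV_h}{dV_0}=1-2w_h. \tag{10}$$

The sign of $d|V_h|/dV_0$ is that of $\operatorname{Re}\sigma_h$.

(a) Let $k=1/C$ and $\rho=k/(1-k)$. By (9), $\|w\|_\infty\le\rho$. If $C>3$, then $\rho<1/2$, so $\operatorname{Re}\sigma_h>0$.

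The inequality $C>C_\star$ is equivalent to $k^2+\rho^2<1$. On the disc $|w_i|\le\rho<1$ we have $\operatorname{Re}(1-w_i)\ge\sqrt{1-\rho^2}\,|1-w_i|$. Also $|w_h|\le\sum_i|B_{hi}||1-w_i|$. Hence

$$\frac{dk_h}{d\lambda}\ge\big(\sqrt{1-\rho^2}-k\big)\sum_i|B_{hi}||1-w_i|>0.$$

(b) Let $0<k<1$, and let the only nonzero entries of $B$ be $B_{h+1,h}$. Then $w_1=0$ and $|w_{h+1}|=|B_{h+1,h}||1-w_h|$. The phase of $B_{h+1,h}$ sets the phase of $w_{h+1}$ freely. If these entries all equal $k$, then $w_h\to-\rho$, where $\rho=k/(1-k)$. So a long chain with entries of modulus $k$ can end in a value of $w$ with any phase and with modulus $\rho'$ arbitrarily close to $\rho$.

For the second claim, take $\max\{1,c\}<1/k<3$ and end the chain with $w_n=\rho'>1/2$. Then $\sigma_n<0$.

For the first claim, take $\max\{2,c\}<1/k<C_\star$, so that $\rho<1$ and $\sqrt{1-\rho^2}<k$. End the chain at bus $n-1$ with

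$$\operatorname{Re}(1-w_{n-1})=\sqrt{1-\rho'^2}\,|1-w_{n-1}|<k|1-w_{n-1}|.$$

Add a last entry of modulus $k'$ slightly above $k$, with its phase chosen so that $w_n=k'|1-w_{n-1}|$. Bus $n$ is then the only PQ bus with the smallest index, and $dk_n/d\lambda<0$ by (9).

All these strict inequalities persist under small changes of $B$. Lemma 2 therefore supplies the networks.

(c) By (7), the currents $tI$, $0\le t\le1$, give snapshots with index above 1. Along this path $\sigma$ is continuous, and $\sigma=\mathbf 1$ at $t=0$. To prove $\operatorname{Re}\sigma_h>0$, it thus suffices to exclude $\operatorname{Re}\sigma_h=0$ whenever $C>1$.

Suppose that $\sigma_h$ is purely imaginary. A common rotation of all voltages and currents preserves the powers. So the variation $\Delta V_i=V_0\,dV_i/dV_0-\sigma_hV_i$, taken at all buses, solves the linearized equations with fixed PQ injections. It has $\Delta V_h=0$ and $\Delta V_0=(1-\sigma_h)V_0\ne0$.

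We now use regularity of subtrees, as in [4, Prop. 3.5]. Suppose that $\Delta V_p=0$ at a non-slack bus $p$. With $i$ and $m$ ranging over the PQ buses of the subtree rooted at $p$,

$$\Delta V_i=-\sum_m(Z_{im}-Z_{pp})\Delta I_m,\qquad |\Delta I_m|=|I_m|\,|\Delta V_m/V_m|.$$

Here $Z_{im}$ is the impedance shared by the paths from the slack bus to $i$ and to $m$. All line impedances lie in one quadrant, so $|Z_{im}-Z_{pp}|\le|Z_{im}|$. It follows that $\max_i|\Delta V_i/V_i|\le C^{-1}\max_i|\Delta V_i/V_i|$, and all these variations vanish. The current into $p$ is therefore unchanged, and $\Delta V$ vanishes at the parent of $p$.

Starting from $h$ and moving up the tree gives $\Delta V_0=0$, a contradiction. Finally, (9) and (10) give $dk_h/d\lambda=\frac12\sum_i|B_{hi}|\operatorname{Re}(\sigma_i+\sigma_h)>0$. ∎

### D. Generalization to Voltage-Dependent Injections

In [1], a constant-current DG has a fixed current phasor. An inverter with a phase-locked loop instead holds its current at a fixed angle to its terminal voltage. To cover this case, let bus $i$ draw the power $\mu_iS_i|x_i|^{p_i}$. The exponents $p_i=0,1,2$ describe constant power, phase-locked constant current and constant impedance. The currents of all such devices are counted in the index.

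**Proposition 2.** Let $C>2$. For every $\mu\in[0,1]^n$ and $p\in[0,2]^n$, there is exactly one solution with $\|x-\mathbf 1\|_\infty\le1/2$. It has a nonsingular Jacobian, depends continuously on $(\mu,p)$, and satisfies $|x_h-1|\le1/C_h$.

*Proof.* For $x_i=ve^{j\psi}$, the normalized current is $y_i=me^{j\psi}$, where $m=\mu_iv^{p_i-1}\le\max\{v,1/v\}$. Its real derivative with respect to $x_i$ has norm $\nu_i=m/v$. Put $\omega_i=1-4|x_i-1|^2$. Expanding gives

$$2\big(1-|1-y_i|^2\big)-\nu_i\omega_i=m\Big(4v+\frac3v-2m-4\cos\psi\Big)\ge0,$$

because $4v+1/v\ge4$ and $2v+3/v>4$.

On the closed polydisc $\omega_i\ge0$, so $|1-y_i|\le1$. The map $\Phi(x)=\mathbf 1+B(\mathbf 1-y(x))$ therefore satisfies $|\Phi_h-1|\le k_h<1/2$. Hence $x-\Phi(x)$ has Brouwer degree 1 on the polydisc.

At a fixed point, the Cauchy–Schwarz inequality gives $|x_h-1|^2\le\frac12\sum_i|B_{hi}||1-y_i|^2$. Consequently

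$$\sum_i|B_{hi}|\nu_i\omega_i\le2k_h-4|x_h-1|^2<\omega_h .$$

So the derivative of $\Phi$ has norm below 1 in the maximum norm weighted by $\omega$. Every zero of $x-\Phi(x)$ thus has a positive Jacobian determinant, and the degree shows that there is exactly one. Continuity follows from the implicit function theorem. ∎

## IV. Numerical Examples

Table I evaluates (4). For real $\mu\ge0$, the map $x\mapsto\mu/x$ sends the disc $|x-1|\le r$ onto the disc with diameter $[\mu/(1+r),\,\mu/(1-r)]$, which gives $f$ for intervals. In the first two rows, the infimum occurs where the two terms are equal. The last two rows use $\inf_r\{\alpha/r+\beta/(1-r)\}=(\sqrt\alpha+\sqrt\beta)^2$.

**Table I. Exact thresholds, for $0\le d\le1\le\lambda$**

| Allowed change | $K$ | $f(r)$ | $\Gamma(K)$ |
|---|---|---|---|
| Any trip or curtailment | $[0,1]$ | $\max\{1,\frac r{1-r}\}$ | $2$ |
| Curtailment by at most $d$ | $[1-d,1]$ | $\max\{\frac{d+r}{1+r},\frac r{1-r}\}$ | $1+\frac{d+\sqrt{d^2+8d}}4$ |
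| Growth only | $[1,\lambda]$ | $\frac\lambda{1-r}-1$ | $(\sqrt\lambda+\sqrt{\lambda-1})^2$ |
| Bounded apparent power | $\lvert\mu\rvert\le\lambda$ | $\frac\lambda{1-r}+1$ | $(\sqrt\lambda+\sqrt{\lambda+1})^2$ |

### A. A DG Trip on a Three-Bus Feeder

Take the feeder of Theorem 2 with slack voltage 1 and line impedances of magnitude 0.26 and 0.01 p.u. Let the load and DG currents both have magnitude 1. The bus voltages are 1 and 1.01 p.u., and $C=1.01/0.53\approx1.91$. If the DG trips, the power flow has no solution, since $4\times0.26>1$.

For comparison, every system with $C=10$ and $L\le0.05$ has $\lambda_w\ge3.675$ by (6). Without the information on $L$, the sharp guarantee (8) is $3.025$.

### B. Load Shedding in a Meshed Network

For curtailment by at most 10%, Table I gives $\Gamma=1.25$. Run the construction of Theorem 1 with $k=1/1.2$. The radii begin

$$0,\quad 0.083,\quad 0.141,\quad 0.176,\quad 0.196,\quad 0.206,$$

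and the maximizing multiplier is $0.9$ at the first five buses. Beyond $r=0.2$ the maximizing multiplier is 1, and $1/r_{h+1}=1.2(1/r_h-1)$. This gives $r_{14}\approx0.934$ and $r_{15}>1$.

So there are networks with 15 lagging loads, no DGs, and $C$ arbitrarily close to 1.2, in which reducing five loads by 10% destroys the operating point. By Proposition 1, reducing all 15 loads by a common factor is safe.

## V. Discussions

The threshold 2 has a simple physical meaning. In the extreme case, half of the row sum $1/C$ comes from a load and half from a nearby DG. The two halves cancel in the voltage, so the snapshot looks healthy. After the DG trips, the load alone has normalized demand $1/(2C)$, and a single line carries at most $1/4$. Theorem 1 shows that no topology, power factor or combination of trips is worse.

This also clarifies the remark in [1, Sec. V] that the index bounds the smallest critical loading factor from below. The remark holds when the index is re-evaluated along the pattern that the system actually follows. It does not transfer from one pattern to another: the feeder of Section IV-A has $C\approx1.91$ at a loading that already exceeds $\lambda_w$. Theorem 2 gives the bound that does transfer. The nonsingularity theorem of [1] is unaffected.

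The three-bus feeder is not extremal for every $K$. For $K=[1-d,1]$ and $\varepsilon\to0$, it loses its solution only if $(1-k+2g)^2<4dg$, which requires $d>2(1-k)$. For $d=0.1$ this means $C<1.053$, well below the true threshold 1.25. The chain does more damage because it amplifies a small change repeatedly.

The results have two limitations. First, sharpness refers to the worst network with given indices, and a particular network may tolerate much more. Second, the networks of Lemma 2 have many tie buses and impedances spread over many orders of magnitude. They limit what can be proved from the index, but they are not models of practical feeders. We do not determine the radial threshold for every $K$. For $K=[0,\lambda]$ with $\lambda\ge1$, Theorem 2 shows that radial feeders are already extremal.

## VI. Conclusions

This paper determines how far the condition $C>1$ extends from the present operating point to changed injections. For independent multipliers in a compact path-connected set $K\ni1$, the exact threshold over all networks is $\Gamma(K)$. For tripping and curtailment it is 2, and the same value covers phase-locked constant-current inverters and constant-impedance loads. The worst critical loading factor is at least $\Lambda_0(C,L)$, and three-bus feeders attain this bound in the limit. A decreasing index is guaranteed above $C=1$ on the radial feeders of Theorem 3, but only above $C=2.132\ldots$ in general.

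## References

[1] Z. Wang, B. Cui, and J. Wang, "A necessary condition for power flow insolvability in power distribution systems with distributed generators," *IEEE Trans. Power Syst.*, vol. 32, no. 2, 2017. arXiv:1707.02675.

[2] P. Kessel and H. Glavitsch, "Estimating the voltage stability of a power system," *IEEE Trans. Power Del.*, vol. 1, no. 3, 1986.

[3] B. Cui and X. A. Sun, "A new voltage stability-constrained optimal power flow model: Sufficient condition, SOCP representation, and relaxation," *IEEE Trans. Power Syst.*, vol. 33, no. 5, 2018. arXiv:1705.10372.

[4] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

[5] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, vol. 31, no. 1, 2016.

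[6] C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, "Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks," *IEEE Trans. Smart Grid*, vol. 9, no. 2, 2018. arXiv:1602.08372.

[7] K. Dvijotham, H. Nguyen, and K. Turitsyn, "Solvability regions of affinely parameterized quadratic equations," *IEEE Control Syst. Lett.*, vol. 2, no. 1, 2018. arXiv:1703.08881.

[8] B. Cui and X. A. Sun, "Solvability of power flow equations through existence and uniqueness of complex fixed point," arXiv:1904.08855, 2019.

[9] C. J. Earle and R. S. Hamilton, "A fixed point theorem for holomorphic mappings," in *Global Analysis*, Proc. Sympos. Pure Math., vol. 16, 1970.

[10] H. Epstein, "Synthesis of passive RC networks with gains greater than unity," *Proc. IRE*, vol. 39, 1951.

[11] G. Rote, "Characterization of the response maps of alternating-current networks," *Electron. J. Linear Algebra*, vol. 36, 2020.
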